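# A Short Proof of the Chen–Sun Bound and of the Consistency of Multiclass Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Sun (2006) bounded the excess classification error of the constrained comparison method by a power of its excess risk, under a condition on differences between values of the loss. They deduced that multiclass weighted voting is consistent. We obtain their bound by summing one inequality, which follows from the definition of a minimizer. The argument uses neither convexity nor derivatives, so their regularity assumptions can be replaced by monotonicity. It gives the same exponent and constant as the original proof. An example shows that this constant cannot be improved in general, and that a root missing from it in the printed statement must be restored. The refinement under low noise and the consistency theorem follow.

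**Keywords:** multiclass classification, consistency, empirical risk minimization, constrained comparison method, envelope argument, Tsybakov noise condition

## 1. Introduction

This paper concerns the passage from small surrogate risk to small classification error in problems with $K\ge2$ classes.

Let $(X,Y)$ be a random pair in $\mathcal X\times\{1,\dots,K\}$, where $\mathcal X\subseteq\mathbb R^d$, and put $q_c(x)=\mathbb P\{Y=c\mid X=x\}$. A classifier $h$ has error $\mathcal R(h)=\mathbb P\{h(X)\ne Y\}$. The least error $\mathcal R^*$ is attained by the Bayes rule $\phi_B(x)=\arg\max_c q_c(x)$. A vector function $\mathbf f=(f_1,\dots,f_K)$ defines the classifier $C(\mathbf f)(x)=\arg\max_c f_c(x)$. Ties are always broken by a fixed rule.

Given a loss $\phi$, the constrained comparison method (Lee et al., 2004; Zhang, 2004b) uses

$$\Psi_y(\mathbf f)=\sum_{c\ne y}\phi(-f_c),\qquad \mathbf f\in\Omega:=\Big\{\mathbf f\in\mathbb R^K:\sum_c f_c=0\Big\}.$$

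The risk, and its empirical version for independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, are

$$\mathcal E(\mathbf f)=\mathbb E\,\Psi_Y(\mathbf f(X)),\qquad \mathcal E_n(\mathbf f)=\frac1n\sum_{l=1}^n\Psi_{Y_l}(\mathbf f(X_l)).$$

A weighted voting scheme starts from a set $\mathcal H$ of base classifiers and a number $\lambda>0$, and minimizes $\mathcal E_n$ over

$$\mathcal F_\lambda=\Big\{\Big(\sum_{j=1}^J w_jT_c(h_j(\cdot))\Big)_{c=1}^K:\ J\ge1,\ h_j\in\mathcal H,\ w_j>0,\ \sum_j w_j=\lambda\Big\},$$

where $T_c(h)=K-1-KI_{\{h\ne c\}}$. The scheme is consistent if the expected error of its output tends to $\mathcal R^*$.

For two classes, Zhang (2004a) and Bartlett et al. (2006) bounded the excess error in terms of the excess risk, and Lugosi and Vayatis (2004) proved the consistency of weighted voting. For more classes, Zhang (2004b) and Tewari and Bartlett (2007) studied when convergence of the risk forces convergence of the error. The main result of Chen and Sun (2006), their Theorem 2.4, makes this implication quantitative for the constrained comparison method. Their Theorem 3.3 applies it to weighted voting.

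The original proof has three stages. First, convexity is used to average two components of $\mathbf f$. Next, the problem is reduced to the growth of the minimal conditional risk along a segment of probability vectors. Finally, this minimal risk is differentiated and the derivative is integrated. The last stage uses Lagrange multipliers and the differentiability of the minimizer along the segment, for which $\phi''$ is assumed positive at the minimizer.

Later bounds start from other hypotheses. Ávila Pires et al. (2013) and Ávila Pires and Szepesvári (2016) reduce multiclass calibration functions to binary ones. Awasthi et al. (2022) and Mao et al. (2023) treat constrained losses relative to a hypothesis set. Nowak-Vila et al. (2019) work with surrogates whose excess conditional risk is a Bregman divergence. To reach the Chen–Sun theorem along these routes, one must still turn its difference condition into a lower bound on the excess conditional risk. We know of no earlier proof that does this other than the original one.

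We do it directly. We keep the segment of Chen and Sun, which is part of their hypothesis, but leave $\mathbf f$ unchanged and follow its excess conditional risk along the segment. The minimizer at one point serves as a competitor at an earlier point, and summing the resulting inequality replaces all three stages. Such comparisons are classical in the theory of scoring rules (Savage, 1971) and in envelope theorems (Milgrom and Segal, 2002). We borrow the idea, but need no result from these works.

Section 2 proves the bound, discusses its constant and gives the refinement under Tsybakov's condition. Section 3 derives consistency.

## 2. Bounding Classification Error by Monotonicity

Throughout, $\phi:\mathbb R\to[0,\infty)$ is nonincreasing. Let $\Lambda_K$ be the set of probability vectors in $\mathbb R^K$. For $\mathbf q\in\Lambda_K$ and $\mathbf f\in\Omega$ put

$$W(\mathbf q,\mathbf f)=\sum_{c=1}^K(1-q_c)\phi(-f_c),\qquad W^*(\mathbf q)=\inf_{\mathbf f\in\Omega}W(\mathbf q,\mathbf f).$$

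Let $\mathcal B_\Omega$ be the set of Borel maps from $\mathcal X$ to $\Omega$, and let $\mathcal E^*=\inf_{\mathbf f\in\mathcal B_\Omega}\mathcal E(\mathbf f)$. For $\mathbf f\in\mathcal B_\Omega$ write

$$\delta(x)=q_{\phi_B(x)}(x)-q_{C(\mathbf f)(x)}(x)\in[0,1].$$

Conditioning on $X$ gives the usual identities

$$\mathcal R(C(\mathbf f))-\mathcal R^*=\mathbb E\,\delta(X),\qquad \mathcal E(\mathbf f)-\mathcal E^*=\mathbb E\big[W(\mathbf q(X),\mathbf f(X))-W^*(\mathbf q(X))\big].\tag{1}$$

(The second uses $\mathcal E^*=\mathbb EW^*(\mathbf q(X))$. Since $\{(\phi(-g_c))_c:\mathbf g\in\Omega\}\subseteq\mathbb R^K$ is separable, the infimum defining $W^*$ may be taken over one fixed sequence in $\Omega$. Choosing at each $x$ its first $\varepsilon$-optimal term gives a Borel map.)

For $\mathbf q\in\Lambda_K$, $j=\arg\max_c q_c$, an index $i$ with $q_i<q_j$, and $0\le t<(q_j-q_i)/2$, let $\mathbf q^t$ be the result of moving mass $t$ from class $j$ to class $i$:

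$$q^t_i=q_i+t,\qquad q^t_j=q_j-t,\qquad q^t_c=q_c\quad(c\ne i,j).$$

**Assumption 2.1** *There are constants $k_1>0$ and $\beta\ge0$ such that, for all $\mathbf q,i,j$ as above and $0<t<(q_j-q_i)/2$, the function $W(\mathbf q^t,\cdot)$ has a minimizer $\mathbf f^{t,*}$ on $\Omega$ with*

$$\phi(-f_j^{t,*})-\phi(-f_i^{t,*})\ge k_1(q_j-q_i-2t)^\beta.\tag{2}$$

The hypotheses of Chen and Sun's Theorem 2.4 imply ours. Their Assumption 2.3 makes $\phi$ nonnegative and nonincreasing, and it provides a minimizer because every $q_c^t<1$. Their condition (6) is (2). Their further requirements of convexity, differentiability, limits at infinity and positive second derivatives are not needed in this section.

**Theorem 2.2** *Under Assumption 2.1, every $\mathbf f\in\mathcal B_\Omega$ satisfies*

$$\mathcal R(C(\mathbf f))-\mathcal R^*\le\Big(\frac{2(\beta+1)}{k_1}\big(\mathcal E(\mathbf f)-\mathcal E^*\big)\Big)^{\frac1{\beta+1}}.\tag{3}$$

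**Proof.** Fix $x$ with $\delta(x)>0$ and omit it from the notation. Let $j=\phi_B(x)$ and $i=C(\mathbf f)(x)$, so that $\delta=q_j-q_i$. Put

$$D(\mathbf g)=\phi(-g_j)-\phi(-g_i),\qquad r(t)=W(\mathbf q^t,\mathbf f)-W^*(\mathbf q^t)\ge0.$$

Then $W(\mathbf q^t,\mathbf g)=W(\mathbf q,\mathbf g)+tD(\mathbf g)$ for all $\mathbf g\in\Omega$, and $D(\mathbf f)\le0$ because $f_j\le f_i$. For $0\le s<t<\delta/2$, using $\mathbf f^{t,*}$ as a competitor at $\mathbf q^s$ and then applying (2) gives

$$\begin{aligned}r(s)&\ge W(\mathbf q^s,\mathbf f)-W(\mathbf q^s,\mathbf f^{t,*})\\&=r(t)+(t-s)\big(D(\mathbf f^{t,*})-D(\mathbf f)\big)\\&\ge r(t)+k_1(t-s)(\delta-2t)^\beta.\end{aligned}\tag{4}$$

Sum (4) over consecutive points of the grid $t_l=l\delta/(2N)$, $0\le l<N$, and discard $r(t_{N-1})\ge0$. We get

$$W(\mathbf q,\mathbf f)-W^*(\mathbf q)=r(0)\ge\frac{k_1\delta^{\beta+1}}{2N}\sum_{l=1}^{N-1}\Big(1-\frac lN\Big)^\beta\ \xrightarrow[N\to\infty]{}\ \frac{k_1\delta^{\beta+1}}{2(\beta+1)}.$$

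The limiting bound is trivial where $\delta(x)=0$. Taking expectations and using (1),

$$\mathbb E\big[\delta(X)^{\beta+1}\big]\le\frac{2(\beta+1)}{k_1}\big(\mathcal E(\mathbf f)-\mathcal E^*\big).\tag{5}$$

By Jensen's inequality and (1), the left side is at least $(\mathcal R(C(\mathbf f))-\mathcal R^*)^{\beta+1}$. ■

The summation serves only to obtain the constant. A single use of (4), with $s=0$ and $t=\delta/4$, already gives $r(0)\ge2^{-\beta-2}k_1\delta^{\beta+1}$, which is enough for the exponent in (3) and for consistency.

**Remark 2.3** Let $A=2(\beta+1)/k_1$. The constant in (3) is $A^{1/(\beta+1)}$, and this is also what the proof of Chen and Sun yields. Their printed statement has $A$ instead, because the root of the constant was omitted in their Lemma 2.2.

If $A\ge1$ or $\beta=0$, then (3) implies the printed inequality. Without such a restriction the printed inequality is false. Replacing $\phi$ by $M\phi$ preserves the hypotheses and multiplies both $k_1$ and the excess risk by $M$. The printed bound is then multiplied by $M^{-\beta/(\beta+1)}$, which tends to zero for $\beta>0$, while the excess error is unchanged.

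The first example shows that the constant in (3) cannot be improved in general.

**Example 2.4** *Let $K=2$ and $\phi(u)=M(1-u)_+^2$ with $M>0$. Then Assumption 2.1 holds with $\beta=1$ and $k_1=4M$, and the constant in (3) is optimal. In particular, the printed inequality fails whenever $A=1/M<1$.*

**Proof.** With $a=q_1-q_2$ we have

$$W(\mathbf q,(v,-v))=M\big((v-a)^2+1-a^2\big),\qquad |v|\le1.$$

For $|a|<1$, convexity shows that $v=a$ is the unique minimizer over $\mathbb R$. Since $\phi(-a)-\phi(a)=4Ma$, condition (2) holds with equality. As $\phi''(\pm a)=2M>0$, this loss also meets the regularity assumptions of Chen and Sun.

Take $\mathbf q(x)\equiv(3/4,1/4)$ and $\mathbf f(x)\equiv(v,-v)$ with $-1<v<0$. The excess error is $1/2$ and the excess risk is $M(1/2-v)^2$. The right side of (3) is therefore $1/2-v$, which tends to $1/2$ as $v\uparrow0$. The printed bound tends to $1/(2\sqrt M)$. ■

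The second example recovers a familiar binary inequality for two losses that the original hypotheses exclude. Neither is differentiable, and the second is not convex.

**Example 2.5** *Let $K=2$, and let $\phi(u)=(1-u)_+$ or $\phi(u)=\min\{2,(1-u)_+\}$. Then $\mathcal R(C(\mathbf f))-\mathcal R^*\le\mathcal E(\mathbf f)-\mathcal E^*$.*

**Proof.** In both cases $\phi(u)+\phi(-u)\ge2$. Hence $W(\mathbf q^t,\mathbf f)\ge2q_i^t$, with equality at $f_j=1$, $f_i=-1$. Thus (2) holds with $\beta=0$ and $k_1=2$. ■

We turn to the improvement under low noise, given for this setting in Theorem 2.9 of Chen and Sun (2006). Let $m(x)$ be the smallest positive number among the differences $q_{\phi_B(x)}(x)-q_c(x)$, with $m(x)=0$ if all of them vanish.

**Definition 2.6** *The Tsybakov noise condition holds with exponent $s\in[0,1)$ if, for some constant $c_0$,*

$$\mathbb P\{0<m(X)<t\}\le c_0t^{\frac s{1-s}},\qquad 0<t\le1.$$

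*It holds with exponent $s=1$ if $\mathbb P\{0<m(X)<t_0\}=0$ for some $t_0>0$.*

**Theorem 2.7** *Under Assumption 2.1 and the Tsybakov noise condition with exponent $s$, there is a constant $k$ such that every $\mathbf f\in\mathcal B_\Omega$ satisfies*

$$\mathcal R(C(\mathbf f))-\mathcal R^*\le k\big(\mathcal E(\mathbf f)-\mathcal E^*\big)^\gamma,\qquad\gamma=\frac1{\beta+1-\beta s}.$$

**Proof.** Let $\eta=\mathbb E[\delta(X)^{\beta+1}]\le1$. We may suppose $\eta>0$. If $\delta(x)>0$, then $0<m(x)\le\delta(x)$. Splitting at a level $t>0$, as in Bartlett et al. (2006), gives

$$\mathbb E\,\delta(X)\le t\,\mathbb P\{0<m(X)<t\}+t^{-\beta}\eta.$$

For $s<1$, the choice $t=\eta^{(1-s)\gamma}$ makes the right side at most $(c_0+1)\eta^\gamma$. For $s=1$, the choice $t=t_0$ makes it $t_0^{-\beta}\eta$. Now apply (1) and (5). ■

## 3. Consistency of Weighted Voting

To obtain consistency from Theorem 2.2, we must show that the excess risk of the scheme tends to zero. This part follows the standard Rademacher argument of Koltchinskii and Panchenko (2002) and Lugosi and Vayatis (2004), which Chen and Sun also use. A one-sided bound in expectation suffices, so we need neither to center the loss nor to assume that $\mathcal E$ attains its minimum on $\mathcal F_\lambda$. As usual, base classifiers, suprema and estimators are taken to be measurable. Since $\sum_cT_c(h)=0$, we have $\mathcal F_\lambda\subseteq\mathcal B_\Omega$.

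**Assumption 3.1** *The set $\mathcal H$ has the following properties.*

1. *For each $c$, the family $\mathcal A_c=\{\{x:h(x)\ne c\}:h\in\mathcal H\}$ has VC dimension at most $V<\infty$.*
2. *$\inf_{\mathbf f\in\mathcal F_\lambda}\mathcal E(\mathbf f)\to\mathcal E^*$ as $\lambda\to\infty$.*

For a bounded set $S\subseteq\mathbb R^n$ and independent uniform signs $\sigma_1,\dots,\sigma_n$, put

$$\operatorname{Rad}(S)=\frac1n\,\mathbb E\sup_{\mathbf a\in S}\sum_{l=1}^n\sigma_la_l.$$

By linearity, $S$ and its convex hull have the same value of $\operatorname{Rad}$. We use three textbook facts (Shalev-Shwartz and Ben-David, 2014, Chapters 6 and 26).

- **Symmetrization.** For a uniformly bounded class $\mathcal G$ of functions and i.i.d. $Z_1,\dots,Z_n$,
$$\mathbb E\sup_{g\in\mathcal G}\Big(\mathbb Eg(Z_1)-\frac1n\sum_lg(Z_l)\Big)\le2\,\mathbb E\operatorname{Rad}\{(g(Z_l))_l:g\in\mathcal G\}.$$
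- **Contraction.** If $S\subseteq[0,1]^n$ and $\psi_1,\dots,\psi_n$ are $L$-Lipschitz on $[0,1]$, then
$$\operatorname{Rad}\{(\psi_l(a_l))_l:\mathbf a\in S\}\le L\operatorname{Rad}(S).$$
- **The lemmas of Massart and Sauer.** If $\mathcal A$ has VC dimension at most $V$, then for any $x_1,\dots,x_n$,
$$\operatorname{Rad}\{(I_B(x_l))_l:B\in\mathcal A\}\le\sqrt{2V\ln(n+1)/n}.$$

**Lemma 3.2** *Suppose that $\phi$ is also convex and differentiable, and that part 1 of Assumption 3.1 holds. Then for all $n\ge1$ and $\lambda>0$,*

$$\mathbb E\sup_{\mathbf f\in\mathcal F_\lambda}\big(\mathcal E(\mathbf f)-\mathcal E_n(\mathbf f)\big)\le2K^2\lambda\,|\phi'(-\lambda(K-1))|\sqrt{\frac{2V\ln(n+1)}n}.$$

**Proof.** The loss $\Psi_y(\mathbf f(x))$ is the sum over $c$ of $I_{\{y\ne c\}}\phi(-f_c(x))$, and we bound the deviation of each term separately. Fix $c$. For $\mathbf f\in\mathcal F_\lambda$ we have $-f_c=\lambda(Ku-K+1)$, where $u$ is a convex combination of indicators of sets in $\mathcal A_c$. At the $l$-th sample point the term equals $\psi_l(u(X_l))$, where

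$$\psi_l(a)=I_{\{Y_l\ne c\}}\,\phi\big(\lambda(Ka-K+1)\big),\qquad 0\le a\le1.$$

Since $|\phi'|$ is nonincreasing, $\psi_l$ is Lipschitz with constant $L=K\lambda|\phi'(-\lambda(K-1))|$. Apply symmetrization, then contraction conditionally on the sample, then remove the convex hull and apply the third fact. The expected supremum of the deviation of the $c$-th term is at most $2L\sqrt{2V\ln(n+1)/n}$. Summing over $c$ proves the lemma. ■

The following contains Theorem 3.3 of Chen and Sun (2006).

**Theorem 3.3** *Suppose that $\phi$ is also convex and differentiable, and that Assumptions 2.1 and 3.1 hold. Let*

$$\lambda_n\to\infty,\qquad\lambda_n\phi'(-\lambda_n(K-1))\sqrt{\frac{\ln n}n}\to0,\qquad\varepsilon_n\to0.$$

*If $\hat{\mathbf f}_n\in\mathcal F_{\lambda_n}$ satisfies $\mathcal E_n(\hat{\mathbf f}_n)\le\inf_{\mathbf f\in\mathcal F_{\lambda_n}}\mathcal E_n(\mathbf f)+\varepsilon_n$, then*

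$$\lim_{n\to\infty}\mathbb E\,\mathcal R(C(\hat{\mathbf f}_n))=\mathcal R^*.$$

**Proof.** For each fixed $\mathbf f\in\mathcal F_{\lambda_n}$,

$$\mathcal E(\hat{\mathbf f}_n)\le\mathcal E_n(\mathbf f)+\varepsilon_n+\sup_{\mathcal F_{\lambda_n}}(\mathcal E-\mathcal E_n).$$

Taking expectations and then the infimum over $\mathbf f$ gives

$$0\le\mathbb E\,\mathcal E(\hat{\mathbf f}_n)-\mathcal E^*\le\Big(\inf_{\mathcal F_{\lambda_n}}\mathcal E-\mathcal E^*\Big)+\varepsilon_n+\mathbb E\sup_{\mathcal F_{\lambda_n}}(\mathcal E-\mathcal E_n).$$

The right side tends to zero by Assumption 3.1, Lemma 3.2 and the choice of $\lambda_n$ and $\varepsilon_n$. By Theorem 2.2 and Jensen's inequality,

$$0\le\mathbb E\,\mathcal R(C(\hat{\mathbf f}_n))-\mathcal R^*\le\Big(\frac{2(\beta+1)}{k_1}\big(\mathbb E\,\mathcal E(\hat{\mathbf f}_n)-\mathcal E^*\big)\Big)^{\frac1{\beta+1}}\to0.$$

■
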